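\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{bm}
\usepackage{bbold}
\usepackage{amsthm}
\usepackage{enumerate}
\usepackage[breaklinks]{hyperref}

\title{The straight-line complexity of tropical binomial sums\\ in two-stage project scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\tr}{tr}

\begin{document}

\maketitle

\begin{abstract}
We consider the matrix sums on which Krivulin and Sergeev base their explicit solution of a two-stage scheduling problem. For max-plus matrices $\bm{P}$ and $\bm{Q}$ of order $n$, the sum $\bm{T}_{kl}$ collects all products of $k$ factors $\bm{P}$ and at most $l$ factors $\bm{Q}$. The solution needs the sums with $k+l=p$, where $p\leq n$, and obtains them from a recurrence in $O(n^{3}p^{2})$ operations. We determine, up to logarithmic factors, how far this can be improved by randomized straight-line programs that use tropical sums, products and roots, but no inversions. For $p\geq36$, such a program needs $\Omega(n^{3}p)$ operations for the trace of just one of the required sums, and $\Omega(n^{3}p^{2})$ operations for the whole table $k+l\leq p$. Conversely, all sums with $k+l=p$ can be found in $O(n^{3}p\log^{10}n)$ operations, either by a program of this kind or by a deterministic algorithm that also uses comparisons. For a project with $m$ tasks and $n$ workers, and with $p=\min(m,n)\geq 36$, the terms of the explicit formula therefore cost $mnp+p^{4}$ in this model, up to logarithmic factors.
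\end{abstract}

\section{Introduction}

Many problems of project scheduling ask for start times and due dates that respect given time lags and minimize the largest delay. Their constraints and objectives are composed of maxima and sums, and so take a simple form in tropical (max-plus) algebra \cite{Butkovic}. Tropical optimization uses this form to express the optimal value and all optimal schedules by explicit matrix formulas \cite{Krivulin2017,Krivulin2020}.

A recurring ingredient of these formulas is the expansion of a power of a matrix binomial. One matrix $\bm{P}$ describes the objective, another matrix $\bm{Q}$ describes the constraints, and their products are grouped according to the number of factors $\bm{P}$. This gives the sums $\bm{T}_{kl}$ of all products with $k$ factors $\bm{P}$ and at most $l$ factors $\bm{Q}$. Krivulin and Sergeev \cite{KS} express the optimal lateness of a two-stage project with $m$ tasks and $n$ workers through the sums with $k+l=p$, where $p=\min(m,n)$. Developing a method of \cite{Krivulin2017}, they evaluate these sums for matrices of order $n$ by a recurrence in $O(n^{3}p^{2})$ scalar operations. This step dominates their solution and leads to the overall estimate $O(m^{2}n^{2}\max(m,n))$.

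It is natural to ask how much of this cost is necessary. The sums with $k+l=p$ are the coefficients of the $p$th power of a matrix polynomial of degree one. Over the real field, such coefficients are found in $O(n^{3}p\log p)$ operations by evaluation and interpolation. Tropical coefficients cannot be interpolated, since the values of a polynomial determine only the concave envelope of its coefficients. Repeated squaring does not help either, as the last squaring alone takes about $p^{2}/4$ matrix products.

Lower bounds for computations restricted to semiring operations go back to Kerr \cite{Kerr}, Schnorr \cite{Schnorr}, and Jerrum and Snir \cite{JS}. See \cite{Jukna2015} for a survey, and \cite{Jukna2020} for the randomized model. The work closest to our question concerns the powers of one matrix, that is, optimal walks with a bounded or prescribed number of arcs. Kociumaka and Polak \cite{KP} give conditional lower bounds that match the Bellman--Ford recurrence. Vassilevska Williams, Xi, Xu and Zwick \cite{VXXZ} give a conditional lower bound for all pairs of nodes and all lengths, together with algorithms that sample nodes at several scales. They also point out an obstacle to sampling when the number of arcs is prescribed exactly: a long optimal walk may visit very few distinct nodes. Binomial sums present the same obstacle, and involve two kinds of arcs to be counted.

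In this paper, we answer the question up to logarithmic factors for randomized straight-line programs over the max-plus semiring, with roots but without inversions. For $36\leq p\leq n$, we prove that one of the traces $\tr\bm{T}_{k,p-k}$ already requires $\Omega(n^{3}p)$ operations. The whole table $k+l\leq p$ requires $\Omega(n^{3}p^{2})$ operations, so the recurrence is an optimal way to fill it. These bounds rely on no complexity hypothesis. We then show that the sums with $k+l=p$ can be obtained without filling the table, in $O(n^{3}p\log^{10}p)$ operations. The main idea turns the obstacle above into a tool. A walk with few distinct nodes repeats some cycle many times, and the copies of this cycle can be spent gradually to keep the lengths of the intermediate walks in a small set. For $m=n$, the cost of the terms in the formula of \cite{KS} thus drops from $n^{5}$ to about $n^{4}$, and cannot drop further in this model. The lower bound concerns these terms, and not the optimal value alone, which is cheaper to compute.

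The paper proceeds as follows. Section~\ref{s:scheduling} recalls the scheduling problem. Section~\ref{s:algebra} introduces the binomial sums and the model of computation, and gives a method of counting multiplications. The lower bounds are Theorems~\ref{T:trace} and \ref{T:table} in Section~\ref{s:lower}. The new computational scheme is developed in Section~\ref{s:upper}, see Theorem~\ref{T:upper}. Section~\ref{s:complexity} applies these results to the two-stage problem.

\section{Two-stage project scheduling problem}
\label{s:scheduling}

In the problem of \cite{KS}, a schedule consists of the start times $x_{1},\ldots,x_{n}$ of $n$ workers and the due dates $y_{1},\ldots,y_{m}$ of $m$ tasks. The schedule is shared by two projects. In the first project, task $i$ finishes at time $\max_{j}(c_{ij}+x_{j})$, and its due date may exceed the start time of worker $j$ by at most $d_{ij}$. The first stage minimizes the maximum lateness:
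\begin{equation}
\begin{aligned}
\min_{\bm{x},\bm{y}}
&&&
\max_{i,j}(c_{ij}+x_{j}-y_{i});
\\
\text{s.t.}
&&&
y_{i}\leq d_{ij}+x_{j},
\quad
g_{j}\leq x_{j}\leq h_{j},
\quad
q_{i}\leq y_{i}\leq r_{i}
\quad
\text{for all $i,j$}.
\end{aligned}
\label{P:first}
\end{equation}

The second project has its own time lags $a_{ij}$ and $b_{ij}$, and chooses among the optimal schedules of the first:
\begin{equation}
\begin{aligned}
\min_{\bm{x},\bm{y}}
&&&
\max_{i,j}(a_{ij}+x_{j}-y_{i});
\\
\text{s.t.}
&&&
y_{i}\leq b_{ij}+x_{j}
\quad
\text{for all $i,j$},
\qquad
\text{$(\bm{x},\bm{y})$ solves \eqref{P:first}}.
\end{aligned}
\label{P:second}
\end{equation}

A time lag may be absent, in which case the corresponding term or constraint is omitted. We denote the optimal values of \eqref{P:first} and \eqref{P:second} by $\mu$ and $\eta$.

\section{Tropical algebra}
\label{s:algebra}

\subsection{Matrices and binomial sums}

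We work in the semiring $\mathbb{R}\cup\{-\infty\}$ with addition $a\oplus b=\max(a,b)$, multiplication $a\otimes b=a+b$, zero $\mathbb{0}=-\infty$ and unit $\mathbb{1}=0$. For real $\alpha>0$, the tropical power $a^{\alpha}$ is the ordinary product of $\alpha$ and $a$. Matrix sums and products, the identity matrix $\bm{I}$, the zero matrix $\bm{0}$ and the trace $\tr$ are understood tropically. The conjugate $\bm{A}^{-}$ of a matrix or vector is its transpose with every finite entry replaced by its negative.

Let $\bm{P}$ and $\bm{Q}$ be matrices of order $n$. We write $\bm{H}_{kl}=\bm{H}_{kl}(\bm{P},\bm{Q})$ for the sum of all products of $k$ factors $\bm{P}$ and $l$ factors $\bm{Q}$. Then $\bm{H}_{00}=\bm{I}$, and
\begin{equation*}
(\theta\bm{P}\oplus\bm{Q})^{p}
=
\bigoplus_{k=0}^{p}\theta^{k}\bm{H}_{k,p-k}
\end{equation*}
as polynomials in $\theta$. The sums used in \cite{KS} are
\begin{equation}
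\bm{T}_{kl}(\bm{P},\bm{Q})
=
\bigoplus_{0\leq i_{0}+\cdots+i_{k}\leq l}
\bm{Q}^{i_{0}}(\bm{P}\bm{Q}^{i_{1}}\cdots\bm{P}\bm{Q}^{i_{k}})
=
\bm{H}_{kl}(\bm{P},\bm{I}\oplus\bm{Q}).
\label{E:T}
\end{equation}

A sum with a negative index is taken to be $\bm{0}$. Separating the first or the last factor of each product gives
\begin{equation}
\bm{H}_{kl}
=
\bm{P}\bm{H}_{k-1,l}\oplus\bm{Q}\bm{H}_{k,l-1}
=
\bm{H}_{k-1,l}\bm{P}\oplus\bm{H}_{k,l-1}\bm{Q},
\qquad
k+l\geq1.
\label{E:recurrence}
\end{equation}
Up to the substitution in \eqref{E:T}, this is the recurrence of \cite[Section~3.4]{KS}. It yields all sums with $k+l\leq p$ in $O(n^{3}p^{2})$ operations.

We identify the pair $\bm{P},\bm{Q}$ with a digraph on $n$ nodes. It has a \emph{red} arc of weight $p_{uv}$ from $u$ to $v$ if $p_{uv}\ne\mathbb{0}$, and a \emph{blue} arc of weight $q_{uv}$ if $q_{uv}\ne\mathbb{0}$. The entry $(\bm{H}_{kl})_{uv}$ is the largest weight of a walk from $u$ to $v$ with $k$ red and $l$ blue arcs. The entry $(\bm{T}_{kl})_{uv}$ is described in the same way with at most $l$ blue arcs.

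\subsection{Explicit formula for the optimal value}

Collect the data of Section~\ref{s:scheduling} into $(m\times n)$-matrices $\bm{A},\bm{B},\bm{C},\bm{D}$, with $\mathbb{0}$ for the absent lags, and into vectors $\bm{g},\bm{h},\bm{q},\bm{r}$. Put $p=\min(m,n)$ and
\begin{gather*}
\bm{D}_{1}^{-}=\bm{B}^{-}\oplus\bm{D}^{-},
\qquad
\bm{C}_{1}=\mu^{-1}\bm{C},
\\
\bm{P}=\bm{A}\bm{D}_{1}^{-},
\qquad
\bm{Q}=\bm{C}_{1}\bm{D}_{1}^{-},
\qquad
\bm{R}=\bm{D}_{1}^{-}\bm{A},
\qquad
\bm{S}=\bm{D}_{1}^{-}\bm{C}_{1}.
\end{gather*}
Suppose that $\bm{h}$ and $\bm{r}$ are finite, and that both stages are feasible with finite optimal values. The main theorem of \cite{KS} then gives
\begin{equation}
\eta
=
\bigoplus_{k=1}^{p}(\eta_{1k}\oplus\eta_{2k}\oplus\eta_{3k})^{1/k}
\oplus
\bigoplus_{k=0}^{p}\eta_{4k}^{1/(k+1)},
\label{E:eta}
\end{equation}
where the \emph{terms} of the formula are
\begin{equation}
\begin{aligned}
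\eta_{1k}&=\tr\bm{T}_{k,p-k}(\bm{P},\bm{Q}),
\\
\eta_{2k}&=(\bm{r}^{-}\bm{C}_{1}\oplus\bm{h}^{-})\bm{T}_{k,p-k}(\bm{R},\bm{S})\bm{g},
\\
\eta_{3k}&=(\bm{h}^{-}\bm{D}_{1}^{-}\oplus\bm{r}^{-})\bm{T}_{k,p-k}(\bm{P},\bm{Q})\bm{q},
\\
\eta_{4k}&=\bm{r}^{-}\bm{A}\bm{T}_{k,p-k}(\bm{R},\bm{S})\bm{g}.
\end{aligned}
\label{E:terms}
\end{equation}

\subsection{Straight-line programs}

A \emph{program} is a finite sequence of instructions, some of which are designated as outputs. Each instruction is an input, a constant, or one of the operations $g'\oplus g''$, $g'\otimes g''$ and $(g')^{\alpha}$, where $g'$ and $g''$ are earlier instructions and $\alpha>0$ is a constant. The evaluation of \eqref{E:eta} in \cite{KS} is such a program, with the entries of
\begin{equation}
\bm{A},\quad\bm{C}_{1},\quad\bm{D}_{1}^{-},\quad\bm{g},\quad\bm{q},\quad\bm{h}^{-},\quad\bm{r}^{-}
\label{E:inputs}
\end{equation}
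as inputs.

A \emph{randomized program} is a probability distribution on a finite set of programs. Its cost is the largest number of operations in any of them. It \emph{computes} a list of functions if, for every input and every function on the list, the corresponding output is correct with probability at least $2/3$. Errors in both directions are permitted, and deterministic programs are a special case.

Our lower bounds come from the next proposition. It follows the classical method of charging monomials to multiplications \cite{JS,Schnorr} after passing to a homogeneous part \cite{JS,Jukna2015}. We argue with gradients in order to accommodate roots and errors.

Let real variables $x_{e}$ be indexed by a finite disjoint union $E=E_{1}\cup E_{2}\cup E_{3}$, and give each $e\in E$ a \emph{label} $\varphi(e)\in\mathbb{R}^{\nu}$. The label of a triple $\bm{e}=(e_{1},e_{2},e_{3})$ in $E_{1}\times E_{2}\times E_{3}$ is $\varphi(\bm{e})=\varphi(e_{1})+\varphi(e_{2})+\varphi(e_{3})$. Consider finitely many functions of the form
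\begin{equation}
f(\bm{x})
=
\max_{\bm{e}\in\mathcal{F}_{f}}(x_{e_{1}}+x_{e_{2}}+x_{e_{3}}),
\label{E:cubic}
\end{equation}
where each $\mathcal{F}_{f}$ is a nonempty set of triples. A triple $\bm{e}\in\mathcal{F}_{f}$ is \emph{leading} for $f$ if $\varphi(\bm{e}')\leq\varphi(\bm{e})$ componentwise for all $\bm{e}'\in\mathcal{F}_{f}$.

\begin{proposition}
\label{P:count}
Let $\mathcal{M}$ be a set of triples, each of which is leading for one of the functions \eqref{E:cubic}, and let $j\in\{2,3\}$. Suppose that the map
\begin{equation}
\bm{e}
\mapsto
\left(
\sum_{i=1}^{3}\alpha_{i}\varphi(e_{i}),\
\sum_{i=1}^{3}\beta_{i}\varphi(e_{i})
\right)
\label{E:map}
\end{equation}
takes each value at most $K$ times on $\mathcal{M}$ whenever $\bm{\alpha},\bm{\beta}\in\mathbb{R}^{3}$ are nonnegative, each has fewer than $j$ nonzero entries, and $\bm{\alpha}+\bm{\beta}$ has at least $j$. Then every randomized program that computes the functions has cost at least $2|\mathcal{M}|/(3K)$.
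\end{proposition}
\begin{proof}
We use ordinary arithmetic throughout the proof. On real inputs, an instruction is either identically $-\infty$ or everywhere finite, and we disregard those of the first kind. Each remaining instruction is a maximum of finitely many affine functions with nonnegative gradients. Fix such a representation for every instruction of every program in the distribution. Let $\mathcal{A}$ be the finite set of all affine functions that occur in these representations or in \eqref{E:cubic}.

Define a linear map $\Phi$ on $\mathbb{R}^{E}$ by
\begin{equation*}
\Phi\bm{a}
=
\left(
\sum_{e\in E}a_{e}\varphi(e),\
\sum_{e\in E_{1}}a_{e},\
\sum_{e\in E_{2}}a_{e},\
\sum_{e\in E_{3}}a_{e}
\right).
\end{equation*}
The \emph{signature} of an affine function is the image of its gradient under $\Phi$. Choose a positive vector $\bm{\xi}$ that has distinct scalar products with distinct signatures of members of $\mathcal{A}$, and put $\bm{w}=\Phi^{T}\bm{\xi}$. Choose $M>0$ so large that, at every point $M\bm{w}+\bm{y}$ with $\bm{y}\in[0,1]^{E}$, members of $\mathcal{A}$ with different signatures are ordered as these scalar products are.

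For each $\bm{e}\in\mathcal{M}$, take a test point $\bm{x}^{\bm{e}}=M\bm{w}+\bm{y}$ at which distinct members of $\mathcal{A}$ have distinct values. We require $\bm{y}\in[0,1]^{E}$ to differ from the indicator vector of $\{e_{1},e_{2},e_{3}\}$ by at most $1/10$ in each entry. Such a point exists since only finitely many hyperplanes have to be avoided. Near a test point, each instruction $g$ coincides with one member of $\mathcal{A}$. By the choice of $M$, the signature of this member is the same at all test points. We denote it by $\sigma(g)$.

Let $\bm{e}$ be leading for $f$. Among the triples in $\mathcal{F}_{f}$, it maximizes the weight with respect to $\bm{w}$, because $\bm{\xi}$ is positive. It is the only triple to maximize the weight with respect to $\bm{y}$. Hence $f=x_{e_{1}}+x_{e_{2}}+x_{e_{3}}$ near $\bm{x}^{\bm{e}}$. An output that equals $f$ at $\bm{x}^{\bm{e}}$ must coincide there with the same member of $\mathcal{A}$, and so has the same gradient. By averaging, one program in the distribution has such an output for at least $2|\mathcal{M}|/3$ triples $\bm{e}$.

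For each of these triples, let $g$ be the first instruction whose gradient at $\bm{x}^{\bm{e}}$ is supported in $\{e_{1},e_{2},e_{3}\}$ and has at least $j$ nonzero entries. It is neither an input nor a constant. It is not a tropical sum or power either, since then an operand would have a gradient with the same support. Therefore $g=g'\otimes g''$.

The gradients of $g'$ and $g''$ are nonnegative and add up to that of $g$, so they are supported in $\{e_{1},e_{2},e_{3}\}$. Let $\bm{\alpha}$ and $\bm{\beta}$ list their entries at $e_{1},e_{2},e_{3}$. These vectors satisfy the conditions of the proposition by the choice of $g$. They are the last three coordinates of $\sigma(g')$ and $\sigma(g'')$, and the other coordinates give the value of \eqref{E:map}. Thus $g$ determines both the map and its value at $\bm{e}$, and at most $K$ triples lead to the same multiplication $g$.
\end{proof}

For $j=2$, the map \eqref{E:map} reveals the labels of two members of the triple. The proposition therefore applies with $K=1$ if $\varphi$ is injective and any two members of a triple in $\mathcal{M}$ determine the third.

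\section{Lower bounds for binomial sums}
\label{s:lower}

Throughout this section, we assume that $36\leq p\leq n$ and put
\begin{equation*}
d=\lfloor p/18\rfloor\geq2,
\qquad
N=\lfloor n/p\rfloor\geq1.
\end{equation*}

Kociumaka and Polak \cite{KP} encode an index by the position at which a walk enters or leaves a path. We use a version of this device with two colours. A \emph{station} $I$ consists of the $3d-1$ nodes $I_{1-d},\ldots,I_{2d-1}$ and of the arcs $I_{t}\to I_{t+1}$ of weight $\mathbb{1}$. These arcs are red for $t<0$ and blue for $t\geq0$. Walks will enter a station at a node $I_{-a}$ and leave it from a node $I_{b}$, where
\begin{equation}
0\leq a<d,
\qquad
d\leq b<2d.
\label{E:ranges}
\end{equation}
Such a passage takes $a$ red and $b$ blue arcs. Below, indices denoted by $a$ and $b$ always range over \eqref{E:ranges}.

A \emph{link} $(I,J,a,b)$ is a red arc from $I_{b}$ to $J_{-a}$ whose weight is a variable. We give it the label $(\bm{\epsilon}_{J}-\bm{\epsilon}_{I},a,b)$, where the symbols $\bm{\epsilon}$ with different subscripts are different standard unit vectors.

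\subsection{A single trace}

\begin{theorem}
\label{T:trace}
Let $36\leq p\leq n$, $l=4\lfloor p/18\rfloor-1$ and $k=p-l$. Every randomized program that computes the trace, or the diagonal entries, of $\bm{T}_{kl}(\bm{P},\bm{Q})$ for matrices of order $n$ has cost $\Omega(n^{3}p)$. The same holds for $\bm{H}_{kl}(\bm{P},\bm{Q})$. The bound is valid even for one fixed nilpotent matrix $\bm{Q}$ with entries in $\{\mathbb{0},\mathbb{1}\}$.
\end{theorem}
\begin{proof}
Put $c=\lfloor(k-d-2)/2\rfloor$ and $s=k-3-2c$. Since $14d+1\leq k\leq p$ and $d\geq2$, we have
\begin{equation*}
s\in\{d-1,d\},
\qquad
6d\leq c\leq p/2.
\end{equation*}

Take three layers of $N$ stations each. Let $E_{1}$, $E_{2}$ and $E_{3}$ consist of all links from the first layer to the second, from the second to the third, and from the third to the first. For every station $I$ of the first layer, add a cycle of $c$ red arcs of weight $\mathbb{1}$ through $I_{0}$ and $c-1$ new nodes. The construction uses at most $N(9d+c)\leq Np\leq n$ nodes, and we leave the other nodes isolated. The blue arcs form disjoint paths, so $\bm{Q}$ is as stated.

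Consider a closed walk with $k$ red and at most $l$ blue arcs. If it had no link, it would run round one of the added cycles, and $c$ would divide $k$. This is impossible because $k=2c+s+3$ and $0<s+3<c$. The number of links is thus a positive multiple of three. Each link is followed by a passage with at least $d$ blue arcs, and $l<6d$, so there are exactly three links
\begin{equation}
(I,J,a_{1},b_{1}),
\qquad
(J,J',a_{2},b_{2}),
\qquad
(J',I,a_{3},b_{3}),
\label{E:triangle}
\end{equation}
with $I$ in the first layer. If the walk runs $y$ times round the cycle at $I_{0}$, then counting red arcs gives $a_{1}+a_{2}+a_{3}=s+(2-y)c$. Both $s$ and the left-hand side lie in $[0,c)$, and hence $y=2$. We obtain
\begin{equation}
a_{1}+a_{2}+a_{3}=s,
\qquad
b_{1}+b_{2}+b_{3}\leq l.
\label{E:sums}
\end{equation}
Conversely, any links \eqref{E:triangle} that satisfy \eqref{E:sums} lie on such a walk.

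It follows that $\tr\bm{T}_{kl}$ has the form \eqref{E:cubic}. The triple \eqref{E:triangle} has the label $(0,s,b_{1}+b_{2}+b_{3})$, so it is leading if $b_{1}+b_{2}+b_{3}=l$. Let $\mathcal{M}$ be the set of these triples. Each of them is also leading for the diagonal entry at $I_{0}$, and remains leading when $\bm{T}_{kl}$ is replaced by $\bm{H}_{kl}$.

There are $\binom{d+1}{2}$ choices of $(b_{1},b_{2},b_{3})$, since the numbers $b_{i}-d$ add up to $d-1$. The number of choices of $(a_{1},a_{2},a_{3})$ is $\binom{d+1}{2}$ if $s=d-1$, and $\binom{d+2}{2}-3\geq\binom{d+1}{2}$ if $s=d$. Hence $|\mathcal{M}|\geq N^{3}d^{4}/4$.

Distinct links have distinct labels, and any two links of a triple in $\mathcal{M}$ determine the third. Proposition~\ref{P:count} with $j=2$ and $K=1$ gives the lower bound $N^{3}d^{4}/6=\Omega(n^{3}p)$.
\end{proof}

\subsection{The whole table}

The next result shows that recurrence \eqref{E:recurrence} is optimal, up to a constant factor, for the table that it produces.

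\begin{theorem}
\label{T:table}
Let $36\leq p\leq n$. Every randomized program that computes the entries of all matrices $\bm{T}_{kl}(\bm{P},\bm{Q})$ of order $n$ with $k+l\leq p$ has cost $\Omega(n^{3}p^{2})$.
\end{theorem}
\begin{proof}
Take two layers of $N$ stations, which use at most $6Nd\leq n/3$ nodes, and two further disjoint sets $U$ and $V$ of $\lfloor n/3\rfloor$ nodes. For all $u\in U$, $v\in V$, stations $I$ of the first layer and stations $J$ of the second, introduce the following red arcs of variable weight:
\begin{align*}
E_{1}&:\quad u\to I_{-a}
&&\text{with label }(\bm{\epsilon}_{I}-\bm{\epsilon}_{u},a,0),
\\
E_{2}&:\quad I_{b'}\to J_{-a'}
&&\text{with label }(\bm{\epsilon}_{J}-\bm{\epsilon}_{I},a',b'),
\\
E_{3}&:\quad J_{b}\to v
&&\text{with label }(\bm{\epsilon}_{v}-\bm{\epsilon}_{J},0,b).
\end{align*}

The walks from $U$ to $V$ correspond to the tuples $(u,I,J,v,a,a',b',b)$. Such a walk has $k=3+a+a'$ red and $l=b'+b$ blue arcs, where $k+l<6d\leq p$. Its triple of variable arcs has the label $(\bm{\epsilon}_{v}-\bm{\epsilon}_{u},k-3,l)$, and is therefore leading for $(\bm{T}_{kl})_{uv}$. The set $\mathcal{M}$ of all these triples has $\lfloor n/3\rfloor^{2}N^{2}d^{4}$ elements.

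We verify the condition of Proposition~\ref{P:count} with $j=3$ and $K=Nd$. One of the two vectors, say $\bm{\alpha}$, has exactly two nonzero entries, and $\bm{\beta}$ is positive in the remaining position. Consider the two sums in \eqref{E:map}.
\begin{enumerate}[(i)]
\item
If $\alpha_{3}=0$, the first sum determines $u$, $J$, $b'$ and $\alpha_{1}a+\alpha_{2}a'$. The second determines $v$ and $\beta_{2}b'+\beta_{3}b$, and hence $b$. The triple is then fixed by $(I,a)$.
\item
If $\alpha_{1}=0$, the first sum determines $I$, $v$, $a'$ and $\alpha_{2}b'+\alpha_{3}b$. The second determines $u$ and $\beta_{1}a+\beta_{2}a'$, and hence $a$. The triple is then fixed by $(J,b)$.
\item
If $\alpha_{2}=0$, the first sum determines $u$, $I$, $J$, $v$, $a$ and $b$. The second then determines $a'$ and $b'$.
\end{enumerate}
In each case at most $Nd$ triples remain. The cost is thus at least $\frac{2}{3}\lfloor n/3\rfloor^{2}Nd^{3}$, which is $\Omega(n^{3}p^{2})$.
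\end{proof}

\section{Fast evaluation of binomial sums}
\label{s:upper}

We now show that the bound of Theorem~\ref{T:trace} is attained, up to logarithmic factors, even if all entries of all sums with $k+l=p$ are required. We first split an optimal walk into a few blocks, and then describe a small set of concatenations that suffices to assemble any such sequence of blocks. In this section $2\leq p\leq n$, and the matrices $\bm{P}$ and $\bm{Q}$ are arbitrary.

\subsection{Structure of optimal walks}

The length $|W|$ of a walk $W$ is its number of arcs, and a \emph{factor} of $W$ is a contiguous subwalk. A \emph{path} is a possibly empty walk with distinct nodes. A \emph{cycle} is a nonempty closed walk that becomes a path when its last arc is removed.

A walk from $u$ to $v$ of length $t$ with $k$ red arcs has \emph{type} $\tau=(u,v,t,k)$. We write $\omega(\tau)=(\bm{H}_{k,t-k})_{uv}$ for the largest weight of such a walk. The \emph{score} of a walk is the vector formed by its weight, followed by the multiplicities of all arcs in a fixed order. Scores add under concatenation. A walk is \emph{best} if its score is lexicographically largest among the walks of its type. Every factor of a best walk is best, since otherwise it could be replaced by a better one.

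The following lemma rests on the exchange argument that Eisenbrand and Shmonin \cite{ES} introduced for integer cones.

\begin{lemma}
\label{L:form}
If a walk of length $p$ and of a given type exists, then some best walk of this type has the form
\begin{equation}
W_{0}C_{1}^{x_{1}}W_{1}\cdots C_{r}^{x_{r}}W_{r},
\label{E:form}
\end{equation}
where the $W_{i}$ are paths, the $C_{i}$ are cycles, $x_{i}\geq1$ and $r\leq2\log_{2}(p+1)$.
\end{lemma}
\begin{proof}
Consider all representations \eqref{E:form} of best walks of the type, in which $r\geq0$ and the walks $W_{i}$ are arbitrary. Choose one with the least $\sum_{i}|W_{i}|$ and, subject to this, with the least $r$. Every $W_{i}$ is a path. Indeed, otherwise it has a cycle as a factor, and listing this cycle among the $C_{i}$ reduces $\sum_{i}|W_{i}|$.

Assign to each subset of $\{1,\ldots,r\}$ the total length and the total number of red arcs of the corresponding cycles. This pair takes at most $(p+1)^{2}$ values. If $2^{r}>(p+1)^{2}$, then two distinct subsets $X$ and $Y$ receive the same pair. After their intersection is removed, they are disjoint and both nonempty. We may assume that the total score of the cycles in $X$ is at least that of the cycles in $Y$.

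Let $x=\min_{i\in Y}x_{i}$. Increase $x_{i}$ by $x$ for $i\in X$, and decrease it by $x$ for $i\in Y$. The new walk has the same type and is again best. Omitting the cycles with exponent zero and merging the adjacent walks reduces $r$ and preserves $\sum_{i}|W_{i}|$, which is a contradiction.
\end{proof}

\subsection{Heights and blocks}

Give each node $u$ an integer \emph{height} $h(u)\in\{1,\ldots,p\}$, and let $n_{t}$ be the number of nodes of height at least $t$. We call the heights \emph{$\lambda$-sparse} if $n_{t}\leq\lambda n/t$ for all $t$. They \emph{cover} a walk if each of its factors that is a path with $j$ nodes contains a node of height at least $\min(p,2j)$.

Suitable heights are obtained by two standard methods: random sampling \cite{UY}, applied at all scales as in \cite{VXXZ}, and greedy hitting sets \cite{King}. In statements on running time, an addition or a comparison of two reals takes unit time.

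\begin{lemma}
\label{L:heights}
The following statements hold.
\begin{enumerate}[(i)]
\item
There is a distribution on $O(\log p)$-sparse heights, independent of $\bm{P}$ and $\bm{Q}$, that covers any fixed walk of length $p$ with probability at least $2/3$.
\item
Given $\bm{P}$ and $\bm{Q}$, one can find $O(\log n)$-sparse heights that cover all best walks of length $p$ in deterministic time $O(n^{3}p\log^{3}n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
To prove (i), put $\lambda=4\ln(3(p+1)^{2})$, take a uniformly random permutation $\pi$ of $\{1,\ldots,n\}$, and set $h(u)=\min(p,\lfloor\lambda n/\pi(u)\rfloor)$. These heights are $\lambda$-sparse. Consider a path with $j\leq n$ nodes, and let $s=\lfloor\lambda n/(2j)\rfloor\geq\lambda n/(4j)$. Every node with $\pi(u)\leq s$ has the required height. The probability that the path contains no such node is at most $\exp(-js/n)\leq\exp(-\lambda/4)$. A walk of length $p$ has at most $(p+1)^{2}$ factors, and (i) follows.

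For (ii), we construct a set $V_{j}$ of $O((n/j)\log n)$ nodes for every power of two $j\leq p+1$, so that $V_{j}$ meets each best path with $j$ nodes. Let $V_{1}$ contain all nodes. Given $V_{j}$ with $2j\leq p+1$, apply the second recurrence in \eqref{E:recurrence} to the rows $u\in V_{j}$, using scores instead of weights and keeping predecessor pointers. This gives a best walk of every existing type $(u,v,j,k)$ with $u\in V_{j}$. Retain the walks that are paths. There are at most $n^{2}(j+1)$ of them, each with $j+1$ nodes. Repeatedly choosing a node that lies on the largest number of paths not yet met gives a set $V_{2j}$ of $O((n/j)\log n)$ nodes that meets them all.

A best path with $2j$ nodes has a member of $V_{j}$ among its first $j$ nodes. The next $j$ arcs form a best path. This path has the same score, and hence the same nodes, as the walk computed for its type. It therefore meets $V_{2j}$, as required.

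Set $h(u)=\min(p,4j)$, where $j$ is the largest index with $u\in V_{j}$. Then $n_{t}\leq\sum_{j\geq t/4}|V_{j}|=O((n/t)\log n)$. A best path with $j'\leq p+1$ nodes meets $V_{j}$ for the power of two with $j\leq j'<2j$. Hence these heights cover all best walks of length $p$.

The recurrences make $O(\sum_{j}|V_{j}|n^{2}j^{2})=O(n^{3}p\log n)$ operations on scores, each of which appends an arc or compares two scores. Store a vector of multiplicities at the leaves of a complete binary tree of depth $O(\log n)$. Give equal subtrees the same name by means of a balanced search tree, keyed by the names of the two children or by the value of a leaf. Appending an arc then requires $O(\log n)$ searches, and a comparison descends to the first leaf at which two trees differ. Both take $O(\log^{2}n)$ time. Listing the paths and choosing the nodes greedily also fit within the stated bound.
\end{proof}

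A nonempty walk is \emph{short} if its length does not exceed the height of either of its end nodes. A \emph{block} is a walk $D^{y}$ of length at most $p$, where $D$ is short, $y\geq1$, and $D$ is closed if $y>1$.

\begin{lemma}
\label{L:blocks}
There is a positive integer $L=O(\log^{2}p)$, depending only on $p$, such that a walk given by Lemma~\ref{L:form} is a concatenation of at most $L$ blocks whenever the heights cover it.
\end{lemma}
\begin{proof}
Consider a factor that is a path with nodes $v_{0},\ldots,v_{t}$, where $t\geq1$, and suppose first that $h(v_{t})\geq t$. We claim that it splits into at most $1+\log_{2}t$ short walks. This is clear for $t=1$. For $t\geq2$, some node $v_{a}$ with $a\leq t/2$ has height at least $t$. The part from $v_{a}$ to $v_{t}$ is short, and induction applies to the part from $v_{0}$ to $v_{a}$ if $a>0$. The case $h(v_{0})\geq t$ is symmetric. An arbitrary factor that is a path of length $t$ contains a node of height at least $t$. Cutting it there, we obtain at most $2(1+\log_{2}p)$ short walks.

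Next, each cycle $C$ in \eqref{E:form} contains a node of height at least $|C|$. If the initial node is such a node, then $C^{x}$ is a block. Otherwise, cutting at the node gives $C=C'C''$ with two paths $C'$ and $C''$, and
\begin{equation*}
C^{x}=C'(C''C')^{x-1}C'',
\end{equation*}
where the middle factor is empty or a block. The whole walk thus consists of at most $r$ blocks and $3r+1$ paths, and the result follows.
\end{proof}

\subsection{Computational scheme}

Fix the heights, put $\varepsilon=1/(2L^{2})$, and define the \emph{grid}
\begin{equation*}
G=\{0\}\cup\{\lfloor(1+\varepsilon)^{i}\rfloor:i=0,1,2,\ldots\}.
\end{equation*}
For an integer $g\geq0$, let $\delta(g)$ be the distance from $g$ to the least grid point that is not below $g$. For $g\geq1$, the interval $[g,(1+\varepsilon)g)$ contains a power of $1+\varepsilon$. We therefore have
\begin{equation}
\delta(g)\leq\varepsilon g,
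\qquad
\delta(g+i)=\delta(g)-i
\quad\text{for }0\leq i\leq\delta(g).
\label{E:delta}
\end{equation}

Call a type $(u,v,t,k)$ \emph{short} if $1\leq t\leq\min(h(u),h(v))$. Let $\Gamma$ consist of the short types, and of all types $(u,u,yt,yk)$ such that $(u,u,t,k)$ is short and $1\leq y\leq p/t$. The type of every block belongs to $\Gamma$.

For types $\sigma=(u,v,t,k)$ and $\tau=(v,w,t',k')$ with $t,t'\geq1$ and $t+t'\leq p$, write $\sigma\tau=(u,w,t+t',k+k')$. The pair $(\sigma,\tau)$ is \emph{admissible} if one of the following conditions holds:
\begin{align}
\tau\in\Gamma
\quad&\text{and}\quad
\min\bigl(\delta(p-t),\,\delta(p-t-t')\bigr)<h(u),
\label{E:right}
\\
\sigma\in\Gamma
\quad&\text{and}\quad
\min\bigl(\delta(p-t'),\,\delta(p-t-t')\bigr)<h(w).
\label{E:left}
\end{align}
In words, a block may be attached at one end of a walk if the length still missing is close to the grid, either before or after the attachment. The tolerance is the height of the node at the other end.

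The scheme maintains a scalar $F(\tau)$ for each type and has three phases.
\begin{enumerate}
\item
For every node $u$, compute $\omega(u,v,t,k)$ for all $v$ and all $k\leq t\leq h(u)$, by applying the second recurrence in \eqref{E:recurrence} to row $u$.
\item
Set $F(\tau)=\omega(\tau)$ for the short types and $F(\tau)=\mathbb{0}$ for the others. For each short type $\tau=(u,u,t,k)$ and each $y$ with $2\leq y\leq p/t$, replace $F(u,u,yt,yk)$ by $F(u,u,yt,yk)\oplus\omega(\tau)^{y}$.
\item
Go through the admissible pairs $(\sigma,\tau)$ in nondecreasing order of $t+t'$, and replace $F(\sigma\tau)$ by $F(\sigma\tau)\oplus(F(\sigma)\otimes F(\tau))$.
\end{enumerate}

Every finite value of $F(\tau)$ is the weight of a walk of type $\tau$, and so $F(\tau)\leq\omega(\tau)$ at all times. The next lemma, which is the main step, supplies the opposite inequality.

\begin{lemma}
\label{L:assembly}
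If a walk $W$ of length $p$ and type $\tau$ is a concatenation of at most $L$ blocks, then the final value of $F(\tau)$ is at least the weight of $W$.
\end{lemma}
\begin{proof}
We dismantle $W$ from its two ends. A \emph{cut} removes a block from one end and leaves a nonempty walk. Let $g$ denote the total length removed so far. An end of the current walk is \emph{ready} if its node $u$ satisfies $\delta(g)<h(u)$. A cut is \emph{allowed} if the opposite end is ready immediately before or immediately after the cut.

By \eqref{E:right} and \eqref{E:left}, the two parts separated by an allowed cut have an admissible pair of types. After the second phase, $F$ at the type of any block is at least the weight of this block. It thus suffices to reduce $W$ to one block by allowed cuts, since the third phase reverses these cuts in the right order.

Fix the decomposition of $W$ into blocks, and call the original length of a block its \emph{size}. We use the following operation. Suppose that $C^{x}$ is the block at the end with node $u$, and that an integer $g'\geq0$ is given. To \emph{trim the block for $g'$} is to cut off $z=\lfloor\delta(g')/|C|\rfloor$ copies of $C$, where no cut is made if $z=0$. By \eqref{E:delta},
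\begin{equation}
z|C|\leq\varepsilon g',
\qquad
\delta(g'+z|C|)<|C|\leq h(u).
\label{E:trim}
\end{equation}
We check at the end of the proof that $z<x$ whenever we trim. In particular, trimming never changes the end node $u$.

One of the two outer blocks is designated as the \emph{reserve}. We proceed in rounds, and keep the end of the reserve ready between the rounds. Initially, either outer block can be taken because $\delta(0)=0$. As long as at least two blocks remain, a round is performed as follows.
\begin{enumerate}[(a)]
\item
If the other outer block has greater size than the reserve, make it the reserve and trim it for $g'=g$. This cut is allowed since the end of the old reserve was ready. The end of the new reserve is now ready by \eqref{E:trim}.
\item
Let $D^{y}$ be the outer block opposite to the reserve, and let $v$ be its outer node. Cut off $y'=\min(y,\lfloor\delta(g)/|D|\rfloor)$ copies of $D$, if $y'>0$. This cut is allowed since the end of the reserve is ready. By \eqref{E:delta}, it does not increase $\delta(g)$, so that end stays ready. If $y'=y$, the round is over.
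\item
Otherwise, we now have $\delta(g)<|D|\leq h(v)$, and the end at $v$ is ready. This allows us to trim the reserve for $g'=g+(y-y')|D|$. Then cut off the remaining $y-y'$ copies of $D$. By \eqref{E:trim}, the end of the reserve is ready immediately after the latter cut, which is therefore allowed as well.
\end{enumerate}

Each round removes one block completely, so a single block is left after at most $L-1$ rounds.

It remains to verify that a reserve is never exhausted. A block is intact when it becomes the reserve, since a replaced reserve is removed in the same round. Let its size be $s$. The size of the reserve never decreases, and the block removed in (b) and (c) is never larger than the current reserve. Hence, while our block is the reserve, all arcs counted in $g'$ belong to blocks of size at most $s$, and $g'\leq Ls$. The block is trimmed at most once in (a) and at most $L-1$ times in (c). By \eqref{E:trim}, these trims ask for a total length of at most
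\begin{equation*}
L\cdot\varepsilon Ls=s/2<s.
\end{equation*}
At least one copy of $C$ thus survives every trim, which completes the proof.
\end{proof}

\begin{lemma}
\label{L:cost}
For $\lambda$-sparse heights, the scheme takes $O(\lambda^{3}n^{3}p\log^{7}p)$ operations.
\end{lemma}
\begin{proof}
Note that $\lambda\geq1$ because $n_{1}=n$. For each $t$, the first phase computes $t+1$ rows for each of $n_{t}$ nodes, with $O(n^{2})$ operations per row. This gives $O(\lambda n^{3}p)$ operations in total. Since $p\leq n$, we also have
\begin{gather*}
|\Gamma|
\leq
\sum_{t=1}^{p}(t+1)\left(n_{t}^{2}+n_{t}\frac{p}{t}\right)
=
O(\lambda^{2}n^{2}\log p),
\\
\sum_{u}h(u)=\sum_{t=1}^{p}n_{t}=O(\lambda n\log p).
\end{gather*}
The first of these sums also bounds the number of updates in the second phase.

A pair that satisfies \eqref{E:right} is determined by $\tau\in\Gamma$, $u$, $t$ and $k$. The grid has $O(\varepsilon^{-1}\log p)=O(\log^{5}p)$ points in $[0,2p]$. For given $\tau$ and $u$, there are therefore $O(h(u)\log^{5}p)$ possible values of $t$, and at most $p+1$ values of $k$. The number of these pairs is
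\begin{equation*}
O\left(|\Gamma|\,p\log^{5}p\sum_{u}h(u)\right)
=
O(\lambda^{3}n^{3}p\log^{7}p).
\end{equation*}
The count for \eqref{E:left} is the same, and each pair takes two operations.
\end{proof}

\begin{theorem}
\label{T:upper}
Let $2\leq p\leq n$. For arbitrary matrices $\bm{P}$ and $\bm{Q}$ of order $n$, the entries of all matrices $\bm{H}_{k,p-k}$ and $\bm{T}_{k,p-k}$, $k=0,\ldots,p$, can be computed
\begin{enumerate}[(i)]
\item
by a randomized program of cost $O(n^{3}p\log^{10}p)$ whose outputs never exceed the true values;
\item
by a deterministic algorithm that uses comparisons, in time $O(n^{3}p\log^{10}n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{E:T}, it suffices to treat $\bm{H}_{k,p-k}$. Choose the heights by the corresponding part of Lemma~\ref{L:heights}, run the scheme, and output $F(\tau)$ for all $\tau=(u,v,p,k)$. We know that $F(\tau)\leq\omega(\tau)$. If $\omega(\tau)\ne\mathbb{0}$, fix a best walk of type $\tau$ given by Lemma~\ref{L:form}. Whenever the heights cover it, Lemmas~\ref{L:blocks} and \ref{L:assembly} yield $F(\tau)=\omega(\tau)$. This happens with probability at least $2/3$ in case (i), and always in case (ii).

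For fixed heights, the sequence of operations does not depend on the matrices, and so forms a program. Its cost is given by Lemma~\ref{L:cost}. In case (ii), the array $F$ has $O(n^{2}p^{2})$ entries, and the admissible pairs can be listed as they were counted and sorted by length in linear time.
\end{proof}

The maximum over $O(\log n)$ independent runs of the program in (i) gives all entries at once with probability at least $1-1/n$.

\section{Overall computational complexity}
\label{s:complexity}

We return to the two-stage problem with $m$ tasks and $n$ workers.

\subsection{Terms of the explicit formula}

\begin{theorem}
\label{T:overall}
Let $p=\min(m,n)\geq36$, and regard the terms \eqref{E:terms} as functions of independent inputs \eqref{E:inputs}. They are computed by a randomized program of cost $O(mnp+p^{4}\log^{10}p)$, and within the same time by a deterministic algorithm that uses comparisons. Every randomized program that computes them has cost $\Omega(mnp+p^{4})$.
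\end{theorem}
\begin{proof}
Suppose that $m\leq n$. The matrices $\bm{P}$ and $\bm{Q}$ have order $p$ and are obtained in $O(mnp)$ operations. Theorem~\ref{T:upper} gives the traces $\eta_{1k}$ in $O(p^{4}\log^{10}p)$ operations. Since no entry is overestimated, a trace is correct as soon as one largest diagonal entry is correct.

Regrouping the factors in each product gives, for $k\geq1$,
\begin{equation*}
\bm{T}_{kl}(\bm{R},\bm{S})
=
\bm{D}_{1}^{-}
\bigl(
\bm{T}_{k-1,l}(\bm{P},\bm{Q})\bm{A}
\oplus
\bm{T}_{k,l-1}(\bm{P},\bm{Q})\bm{C}_{1}
\bigr).
\end{equation*}
For $k=0$, the same holds with $\bm{I}$ added to the right-hand side. After $O(mn)$ preliminary operations, the remaining terms thus reduce to scalar products with the vectors $\bm{T}_{kl}(\bm{P},\bm{Q})\bm{z}$, where $\bm{z}$ is one of $\bm{q}$, $\bm{A}\bm{g}$ and $\bm{C}_{1}\bm{g}$. By \eqref{E:T} and \eqref{E:recurrence}, all these vectors with $k+l\leq p$ take $O(p^{4})$ operations.

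If $m>n$, we work with $\bm{R}$ and $\bm{S}$ instead. For $k\geq1$, we use the identities $\tr\bm{T}_{kl}(\bm{P},\bm{Q})=\tr\bm{T}_{kl}(\bm{R},\bm{S})$ and
\begin{equation*}
\bm{T}_{kl}(\bm{P},\bm{Q})
=
\bigl(
\bm{A}\bm{T}_{k-1,l}(\bm{R},\bm{S})
\oplus
\bm{C}_{1}\bm{T}_{k,l-1}(\bm{R},\bm{S})
\bigr)
\bm{D}_{1}^{-}.
\end{equation*}

For the lower bound, take the two matrices of order $p$ from the proof of Theorem~\ref{T:trace}. Place them in the upper left corners of $\bm{A}$ and $\bm{C}_{1}$, place the identity matrix of order $p$ in that of $\bm{D}_{1}^{-}$, and set the other entries to $\mathbb{0}$. One of the terms $\eta_{1k}$ then requires $\Omega(p^{4})$ operations.

Finally, set $\bm{C}_{1}=\bm{0}$, so that the term $\eta_{1k}$ with $k=2$ equals $\tr(\bm{A}\bm{D}_{1}^{-})^{2}$. This expression is symmetric in the two matrices, and we may assume that $m\leq n$. It is the largest weight of a closed walk of length four in the bipartite digraph where $\bm{A}$ gives the arcs from tasks to workers and $\bm{D}_{1}^{-}$ gives the opposite arcs. Choose disjoint sets $U$ and $V$ of $\lfloor m/2\rfloor$ tasks, a separate worker $u'$ for each $u\in U$, and a set $Z$ of $\lfloor n/2\rfloor$ other workers. Keep only the arcs $u'\to u$ of weight $\mathbb{1}$ and the arcs
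\begin{equation*}
u\to z,
\qquad
z\to v,
\qquad
v\to u',
\qquad
u\in U,\ z\in Z,\ v\in V,
\end{equation*}
with variable weights and with labels $\bm{\epsilon}_{z}-\bm{\epsilon}_{u}$, $\bm{\epsilon}_{v}-\bm{\epsilon}_{z}$ and $\bm{\epsilon}_{u}-\bm{\epsilon}_{v}$. The closed walks of length four give $\Omega(m^{2}n)$ triples. Each has label zero, and is determined by any two of its members. Proposition~\ref{P:count} with $j=2$ and $K=1$ yields the bound $\Omega(mnp)$.
\end{proof}

The bound $\Omega(p^{4})$ holds even if the program has to be correct only on feasible two-stage problems. Indeed, the inputs used above arise from $\bm{C}=\bm{C}_{1}$ and $\bm{B}^{-}=\bm{D}^{-}=\bm{D}_{1}^{-}$, with all entries of $\bm{g},\bm{h},\bm{q},\bm{r}$ equal to $\mathbb{1}$. Both stages are then feasible, and $\mu=\mathbb{1}$. Only $\bm{A}$ varies in this family, so no preprocessing of the first-stage data can lower the bound.

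\subsection{The optimal value alone}

For comparison, we recall how standard methods give $\eta$ without the terms \eqref{E:terms}. Let $m=n$, keep the assumptions made for \eqref{E:eta}, and put
\begin{equation*}
\widehat{\bm{P}}
=
\begin{pmatrix}
\bm{P} & \bm{A}\bm{g}
\\
\bm{0} & \mathbb{0}
\end{pmatrix},
\qquad
\widehat{\bm{Q}}
=
\begin{pmatrix}
\bm{Q} & \bm{C}_{1}\bm{g}\oplus\bm{q}
\\
\bm{h}^{-}\bm{D}_{1}^{-}\oplus\bm{r}^{-} & \bm{h}^{-}\bm{g}
\end{pmatrix}.
\end{equation*}
Eliminate $\bm{x}$ from \eqref{P:second} by using its lower bound $\bm{D}_{1}^{-}\bm{y}\oplus\bm{g}$. A lateness of at most $\theta$ is then attainable exactly when $(\theta^{-1}\widehat{\bm{P}}\oplus\widehat{\bm{Q}})\bm{z}\leq\bm{z}$ has a finite solution, that is, when the matrix on the left has no closed walk of positive weight \cite{Butkovic}. The matrix $\widehat{\bm{Q}}$ has no such walk because the problem is feasible. Hence
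\begin{equation*}
\eta=\bigoplus_{k=1}^{n+1}(\tr\bm{M}^{k})^{1/k},
\qquad
\bm{M}=\widehat{\bm{P}}(\bm{I}\oplus\widehat{\bm{Q}})^{n}.
\end{equation*}

Write $k=i+j\lceil\sqrt{n}\rceil$ as in \cite{PS}. Then $O(\sqrt{n})$ matrix products and $O(n^{2})$ further operations per trace suffice, and $\eta$ is computed by a deterministic program of cost $O(n^{7/2})$. If subtraction is permitted, the Floyd--Warshall algorithm and Karp's algorithm \cite{Karp} take $O(n^{3})$ time. By Theorem~\ref{T:trace}, a single term of \eqref{E:eta} is thus more expensive for straight-line programs than the value of the whole formula, by a factor of $\Omega(\sqrt{n})$.

\section{Discussion}

Theorems~\ref{T:trace} and \ref{T:upper} determine the cost of the sums $\bm{T}_{k,p-k}$ for randomized programs without inversions, up to a power of $\log p$. We have not tried to minimize this power, and the scheme of Section~\ref{s:upper} improves on the recurrence only for very large $p$. The lower bounds say nothing about algorithms that subtract, branch or use fast matrix multiplication.

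Our deterministic algorithm chooses the heights after inspecting the matrices. For deterministic straight-line programs, our results leave the cost between $\Omega(n^{3}p)$ and $O(n^{3}p^{2})$, and it would be interesting to close this gap.

Another question arises when several projects share a schedule and the factors coming from each of them are counted separately. This leads to sums of products of $r\geq3$ matrices, for which the recurrence takes $O(n^{3}p^{r})$ operations when $r$ is fixed. The argument of Lemma~\ref{L:assembly} does not depend on the number of colours, but the set $\Gamma$ grows with it. We do not know whether a factor of about $p$ can still be saved.

\end{document}
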